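\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{An elementary proof of the normal approximation to the quantity traded and welfare in large markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muir and Borovkov proved a strong normal approximation for the efficient quantity and welfare in a market with $N$ buyers and $M$ sellers. In their model, valuations and costs form two independent i.i.d.\ samples with smooth positive densities on overlapping compact intervals, and $M/N$ stays in a compact range where neither side of the limiting market trades in full. We give a short proof of their theorem under the same assumptions. It rests on the exact joint density of the quantity and the clearing price, and the only limit theorems it uses are the de Moivre--Laplace formula and the univariate Berry--Esseen inequality. On the probability space we construct, both normalised errors are almost surely $O(N^{-1/2})$. The original bounds were $O(N^{-1/4}(\ln N)^{1/2})$ for the quantity and $O(N^{-1/2}\ln N)$ for welfare.
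\end{abstract}

\section{Introduction and main results}

When valuations and costs are private, efficient trade generally requires a subsidy (Myerson and Satterthwaite~\cite{ms83}). Well-designed mechanisms nevertheless come close to efficiency once there are many traders; see Gresik and Satterthwaite~\cite{gs89}, Satterthwaite and Williams~\cite{sw89} and Rustichini, Satterthwaite and Williams~\cite{rsw94}. The efficient outcome is thus the natural benchmark for a large market, and one would like to know how it fluctuates.

Muir and Borovkov~\cite[Theorem~1]{mb17} answered this question by coupling the efficient quantity and welfare with a bivariate normal vector. They start from the Cs\"org\H{o}--R\'ev\'esz strong approximation of quantile processes by Brownian bridges. They then locate the crossing of demand and supply using a version of the delta method, a bound on maximal spacings and the modulus of continuity of the Brownian bridge. We know of no other proof of their theorem.

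Here we avoid approximating the curves and work with their crossing point alone. Its density is a product of two binomial probabilities and a simple factor, so it is asymptotically normal by Stirling's formula. Given the crossing point, welfare is a sum of i.i.d.\ terms up to a bounded error. These two observations yield the whole theorem, with better rates.

The ingredients have precedents. Describing the clearing price as an order statistic of the pooled sample is standard in the theory of double auctions~\cite{sw89,rsw94}. Muni Toke~\cite{mt15} used this description to find exact and limiting laws of price and volume when bids and asks have the same distribution. For different distributions, Derksen, Kleijn and de Vilder~\cite{dkv20} found the joint law of price and volume on a discrete price grid, and also proved a central limit theorem for the price. The idea of turning convergence of densities into eventual equality of coupled variables is due to Thorisson~\cite[Section~5.4]{th95} (see also~\cite{th15}); we carry out the case we need explicitly. We also make one use of the conditional quantile transformation, a device familiar from Koml\'os, Major and Tusn\'ady~\cite{kmt75}.

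The rest of this section sets out the model and the theorem. Section~2 records some consequences, and Section~3 contains the proof.

\medskip

We follow the notation of~\cite{mb17}. A market with index $\alpha=(N,M)$ has $N$ buyers and $M$ sellers, each of whom can trade one unit. A \emph{realisation} of it is a vector
\[
\mathfrak R_\alpha=(V_1,\dots,V_N;C_1,\dots,C_M)
\]
with independent components, where the valuations $V_i$ have distribution function $F$ and the costs $C_j$ have distribution function $G$. In terms of the ordered values $V_{[1]}\ge\dots\ge V_{[N]}$ and $C_{(1)}\le\dots\le C_{(M)}$, the efficient quantity and welfare are
\[
K_\alpha:=\bigl|\{i\le N\wedge M: V_{[i]}\ge C_{(i)}\}\bigr|,
\qquad
W_\alpha:=\sum_{i=1}^{K_\alpha}(V_{[i]}-C_{(i)}).
\]
The assumptions are also those of~\cite{mb17}.

\medskip
{\bf (A1)} {\em $F$ and $G$ have supports $[a,b]$ and $[c,d]$, where $a<d$ and $c<b$. On these intervals they have densities $f$ and $g$ that are bounded above and below by positive constants.}

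\medskip
{\bf (A2)} {\em For a fixed $\epsilon>0$, the index $\alpha$ ranges over
\[
\mathscr A:=\{(N,M)\in\mathbb N^2:\lambda_\alpha:=M/N\in I\},
\quad I:=\bigl[1-F(d)+\epsilon,\ 1/(G(a)+\epsilon)\bigr]\ne\varnothing .
\]}

{\bf (A3)} {\em $f$ and $g$ are differentiable on $(a,b)$ and $(c,d)$ respectively, and $f'/f^3$ and $g'/g^3$ are bounded there.}

\medskip
The set $\mathscr A$ is ordered componentwise. Note that each value of $N$ occurs in only finitely many $\alpha\in\mathscr A$. Writing $F^{(-1)}$ and $G^{(-1)}$ for the inverse functions, put
\[
E_\alpha(u):=F^{(-1)}(1-u)-G^{(-1)}\bigl((u/\lambda_\alpha)\wedge1\bigr),
\qquad t_\alpha:=\sup\{u\in(0,1):E_\alpha(u)\ge0\},
\]
and, for $0<u\le t_\alpha$,
\[
S_\alpha(u):=\frac{1-u}{f(F^{(-1)}(1-u))}\int_{F^{(-1)}(1-u)}^b(1-F(x))\,dx
+\frac{1-u/\lambda_\alpha}{g(G^{(-1)}(u/\lambda_\alpha))}\int_c^{G^{(-1)}(u/\lambda_\alpha)}G(x)\,dx .
\]
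The parameters of the approximating normal law are
\begin{gather*}
\sigma_\alpha^2:=\frac1{E_\alpha'(t_\alpha)^2}
\left[\frac{t_\alpha(1-t_\alpha)}{f^2(F^{(-1)}(1-t_\alpha))}
+\frac{t_\alpha(1-t_\alpha/\lambda_\alpha)}{\lambda_\alpha^2\,g^2(G^{(-1)}(t_\alpha/\lambda_\alpha))}\right],\\
\varsigma_\alpha^2:=2\int_0^{t_\alpha}S_\alpha(u)\,du,
\qquad
\varkappa_\alpha:=-\frac{S_\alpha(t_\alpha)}{E_\alpha'(t_\alpha)} .
\end{gather*}

\begin{theorem}\label{thm}
Assume {\bf (A1)}--{\bf (A3)}. On a single probability space one can define, for all $\alpha\in\mathscr A$, realisations $\mathfrak R_\alpha$ and centred bivariate normal vectors $(Z^{(1)}_\alpha,Z^{(2)}_\alpha)$ with
\begin{equation}\label{cov}
\Var Z^{(1)}_\alpha=\sigma_\alpha^2,\qquad
\Var Z^{(2)}_\alpha=\varsigma_\alpha^2,\qquad
\Cov(Z^{(1)}_\alpha,Z^{(2)}_\alpha)=\varkappa_\alpha,
\end{equation}
in such a way that, almost surely,
\begin{equation}\label{K}
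K_\alpha=\bigl\lfloor Nt_\alpha+N^{1/2}Z^{(1)}_\alpha\bigr\rfloor
\quad\text{for all but finitely many }\alpha\in\mathscr A
\end{equation}
and
\begin{equation}\label{W}
\sup_{\alpha\in\mathscr A}\left|W_\alpha-N\int_0^{t_\alpha}E_\alpha(u)\,du-N^{1/2}Z^{(2)}_\alpha\right|<\infty .
\end{equation}
\end{theorem}

After division by $N^{1/2}$, both errors are $O(N^{-1/2})$. In particular, almost surely,
\begin{gather*}
\limsup_\alpha\frac{N^{1/4}}{(\ln N)^{1/2}}
\left|\frac{K_\alpha-Nt_\alpha}{N^{1/2}}-Z^{(1)}_\alpha\right|=0,\\
\limsup_\alpha\frac{N^{1/2}}{\ln N}
\left|\frac1{N^{1/2}}\left(W_\alpha-N\int_0^{t_\alpha}E_\alpha(u)\,du\right)-Z^{(2)}_\alpha\right|=0 .
\end{gather*}
Theorem~1 of~\cite{mb17} asserts the existence of a construction satisfying~\eqref{cov} for which these two upper limits are finite. It is therefore contained in Theorem~\ref{thm}.

The proof builds each market backwards. We first generate its quantity and price from two normal variables, then its welfare from a third, and only at the end the individual valuations and costs.

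\begin{remark}
As in~\cite{mb17}, the theorem prescribes the law of each realisation and leaves the dependence between different markets free. Neither construction obtains a larger market by adding agents to a smaller one.
\end{remark}

\begin{remark}
The order $N^{-1/2}$ for the normalised quantity cannot be improved. Indeed, $K_\alpha$ is an integer, whereas the fractional part of a normal variable with variance tending to infinity is asymptotically uniform. Remark~2 of~\cite{mb17} suggests the same order for the convergence of distribution functions. Our constants are random, and we do not claim that bound.
\end{remark}

\section{Applications and extensions}

By~\eqref{K}, the total variation distance between the law of $K_\alpha$ and that of the integer part of a normal variable with mean $Nt_\alpha$ and variance $N\sigma_\alpha^2$ tends to zero as $N\to\infty$ in~$\mathscr A$. The proof also covers the clearing price: by~\eqref{equal} below, it eventually coincides with a variable that is jointly normal with $(Z^{(1)}_\alpha,Z^{(2)}_\alpha)$.

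As noted in~\cite[Section~2]{mb17}, many mechanisms allocate efficiently with respect to monotone transforms of the valuations and costs. If the transformed model satisfies {\bf (A1)}--{\bf (A3)}, then Theorem~\ref{thm} applies to the quantity traded and to the surplus measured in the transformed values.

The construction is explicit enough to give a simple picture in examples. If $F$ and $G$ are both uniform on $[0,1]$, then $t_\alpha=t:=\lambda_\alpha/(1+\lambda_\alpha)$, and definitions~\eqref{Z1} and~\eqref{Z2} below give
\[
\Var Z^{(1)}_\alpha=t^2(1-t),\qquad
Z^{(2)}_\alpha=\frac12Z^{(1)}_\alpha+\left(\frac{t^3+t(1-t)^2}{12}\right)^{1/2}\xi_3,
\]
where $\xi_3$ is standard normal and independent of $Z^{(1)}_\alpha$. This recovers the variances and covariance in~\cite[Theorem~2]{mb17}.

\section{Proofs of the main results}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\beta(k;n,r):=\binom nk r^k(1-r)^{n-k}$. We use two classical facts.

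\medskip\noindent
\emph{The de Moivre--Laplace formula.} As $n\to\infty$,
\begin{equation}\label{dml}
\beta(k;n,r)\sim\frac{\phi(z)}{\sqrt{nr(1-r)}},\qquad z:=\frac{k-nr}{\sqrt{nr(1-r)}},
\end{equation}
uniformly for bounded $z$ and for $r$ in a compact subset of $(0,1)$. Indeed, with $u=k/n$, Stirling's formula gives $\beta(k;n,r)\sim(2\pi nu(1-u))^{-1/2}e^{-nD}$, where
\[
D=u\ln\frac ur+(1-u)\ln\frac{1-u}{1-r}=\frac{(u-r)^2}{2r(1-r)}+O(|u-r|^3).
\]

\noindent
\emph{The Berry--Esseen inequality} \cite[Section~XVI.5]{feller}. If $T$ is a sum of $k$ i.i.d.\ variables with mean $m$, variance $s^2>0$ and third absolute central moment $\rho$, then
\begin{equation}\label{be}
\sup_z\bigl|\mathbf P(T\le km+\sqrt k\,sz)-\Phi(z)\bigr|\le\frac{3\rho}{s^3\sqrt k}.
\end{equation}

Next we find the exact law of the market outcome. Let the \emph{clearing price} $P_\alpha$ be the $N$th smallest of the $N+M$ components of $\mathfrak R_\alpha$. For $x\in J:=(a\vee c,\,b\wedge d)$, let $A_x$ and $B_x$ be independent, with the laws of $V_1-x$ given $V_1>x$ and of $x-C_1$ given $C_1\le x$, respectively. These are the gains of a buyer and a seller who trade at price~$x$.

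\begin{lemma}\label{lem}
The pair $(K_\alpha,P_\alpha)$ has a density $\pi_\alpha$ on $\mathbb Z\times\mathbb R$ with respect to the product of counting and Lebesgue measures. For $1\le k\le N\wedge M$ and $x\in J$,
\begin{equation}\label{dens}
\pi_\alpha(k,x)=\beta(k;N,1-F(x))\;\beta(k;M,G(x))
\left[\frac{(N-k)f(x)}{F(x)}+\frac{k\,g(x)}{G(x)}\right].
\end{equation}
The conditional quantile function $Q_\alpha(\,\cdot\mid k,x)$ of $W_\alpha$ given $(K_\alpha,P_\alpha)=(k,x)$ can be chosen so that, for all such $k$ and $x$, it is within $d-c$ of the quantile function of a sum $T_{k,x}$ of $k$ independent copies of $A_x+B_x$.
\end{lemma}

\begin{proof}
The components of $\mathfrak R_\alpha$ are a.s.\ distinct. If exactly $k$ valuations exceed $P_\alpha$, then $N-k$ do not, so exactly $k$ costs are at most $P_\alpha$. Hence $V_{[i]}>P_\alpha\ge C_{(i)}$ for $i\le k$, and $V_{[i]}\le P_\alpha<C_{(i)}$ for $k<i\le N\wedge M$. Therefore $K_\alpha=k$ and
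\begin{equation}\label{gains}
W_\alpha=\sum_{i:\,V_i>P_\alpha}(V_i-P_\alpha)+\sum_{j:\,C_j\le P_\alpha}(P_\alpha-C_j).
\end{equation}
The density exists because $P_\alpha$ always equals one of finitely many absolutely continuous variables.

Split the event $\{K_\alpha=k\}$ according to the identities of the $k$ trading buyers, the $k$ trading sellers and the \emph{marginal} agent, whose value is $P_\alpha$. The traders can be chosen in $\binom Nk\binom Mk$ ways. The marginal agent is then one of the $N-k$ non-trading buyers or one of the $k$ trading sellers. Fix one such choice. Given that the designated marginal agent has value $x$, this choice occurs exactly when every other value lies on its prescribed side of~$x$. Its contribution to $\pi_\alpha(k,x)$ is thus
\[
(1-F(x))^kF(x)^{N-k}\,G(x)^k(1-G(x))^{M-k}
\]
multiplied by $f(x)/F(x)$ for a marginal buyer, or by $g(x)/G(x)$ for a marginal seller. Summing gives~\eqref{dens}.

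Conditionally on the choice and on $x$, the other values remain independent, each restricted to its side of $x$. With a marginal buyer, \eqref{gains} therefore has the law of $T_{k,x}$. With a marginal seller, the only difference is that one copy of $B_x\in[0,d-c]$ is replaced by zero. So the conditional law of $W_\alpha$ lies stochastically between the laws of $T_{k,x}-(d-c)$ and $T_{k,x}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We drop the subscript $\alpha$ from $\lambda_\alpha$ and from auxiliary quantities.

The function $(1-F)/G$ is a decreasing homeomorphism of $J$ onto $(1-F(d),1/G(a))$, where $1/0=\infty$. This interval contains the compact set $I$. So there is a unique $p\in J$ with
\[
t:=1-F(p)=\lambda G(p),
\]
and $p$ stays in a compact subset of $J$ as $\alpha$ varies. In particular, $t$, $1-t$ and $1-t/\lambda$ are bounded away from zero. Since $E_\alpha$ is strictly decreasing and $E_\alpha(t)=p-p=0$, we have $t=t_\alpha$. Put
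\[
f_0:=f(p),\qquad g_0:=\lambda g(p),\qquad v_1:=\sqrt{t(1-t)},\qquad v_2:=\sqrt{t(1-t/\lambda)} .
\]
For $x\in J$ let $m_1(x):=\mathbf EA_x$, $m_2(x):=\mathbf EB_x$ and $s(x):=(\Var A_x+\Var B_x)^{1/2}>0$. These functions are continuously differentiable on $J$, because $f$ and $g$ are continuous there. By {\bf (A1)} and {\bf (A3)}, $f'$ and $g'$ are bounded on~$J$.

\medskip\noindent
\emph{The construction.} Let $\xi_1,\xi_2,\xi_3$ be standard normal and $U$ uniform on $(0,1)$, all independent. The same four variables serve for every $\alpha$. Set $X:=v_1\xi_1$ and $Y:=v_2\xi_2$, and define $(Z^{(1)}_\alpha,\eta)$ as the solution of the linear system
\begin{equation}\label{Z1}
Z^{(1)}_\alpha+f_0\eta=X,\qquad Z^{(1)}_\alpha-g_0\eta=Y .
\end{equation}
Then put
\begin{gather}
Z^{(2)}_\alpha:=m_1(p)X+m_2(p)Y+t^{1/2}s(p)\,\xi_3,\label{Z2}\\
y^*:=Nt+N^{1/2}Z^{(1)}_\alpha,\qquad x^*:=p+N^{-1/2}\eta .\notag
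\end{gather}
One may think of $(y^*,x^*)$ as the crossing point of linearised demand and supply curves with random shifts $N^{1/2}X$ and $N^{1/2}Y$. The affine map $(y^*,x^*)\mapsto(X,Y)$ has absolute determinant $f_0+g_0$. Hence $(y^*,x^*)$ has a normal density $\gamma$ on $\mathbb R^2$, and
\begin{equation}\label{gamma}
\gamma(y^*,x^*)=(f_0+g_0)\,\frac{\phi(\xi_1)}{v_1}\,\frac{\phi(\xi_2)}{v_2}.
\end{equation}

The function $\psi(y,x):=\pi_\alpha(\lfloor y\rfloor,x)$ is also a probability density on $\mathbb R^2$. Keep the point $(y^*,x^*)$ if
\begin{equation}\label{accept}
U\le\psi(y^*,x^*)/\gamma(y^*,x^*),
\end{equation}
and otherwise replace it by an independent point with density proportional to $(\psi-\gamma)^+$. Replacement has probability $\int(\gamma-\psi)^+=\int(\psi-\gamma)^+$, so the resulting point $(\tilde y,\tilde x)$ has density $\gamma\wedge\psi+(\psi-\gamma)^+=\psi$. It is independent of $\xi_3$. Consequently,
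\[
K_\alpha:=\lfloor\tilde y\rfloor,\qquad P_\alpha:=\tilde x,\qquad
W_\alpha:=Q_\alpha\bigl(\Phi(\xi_3)\mid K_\alpha,P_\alpha\bigr)
\]
have the joint law of the market's quantity, price and welfare. Finally, using fresh independent randomness, draw $\mathfrak R_\alpha$ from the regular conditional distribution of a realisation given this triple. Then $\mathfrak R_\alpha$ has the required law, and the triple is a.s.\ its quantity, price and welfare. As $\mathscr A$ is countable, this holds a.s.\ for all $\alpha$ at once.

For the next two steps, fix such an outcome. The symbols $O(\cdot)$ and $\sim$ refer to $N\to\infty$, uniformly in $M$ with $(N,M)\in\mathscr A$. Constants may depend on $F$, $G$, $\epsilon$ and the outcome. In this sense $X$, $Y$, $\eta$ and $Z^{(1)}_\alpha$ are all $O(1)$.

\medskip\noindent
\emph{The quantity.} Put $k:=\lfloor y^*\rfloor=Nt+O(N^{1/2})$. For large $N$ we have $1\le k\le N\wedge M$, and $x^*=p+O(N^{-1/2})$ lies in a fixed compact subinterval of $J$. Taylor's formula at $p$ and~\eqref{Z1} give
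\begin{equation}\label{dev}
\begin{aligned}
k-N(1-F(x^*))&=N^{1/2}(Z^{(1)}_\alpha+f_0\eta)+O(1)=N^{1/2}X+O(1),\\
k-MG(x^*)&=N^{1/2}(Z^{(1)}_\alpha-g_0\eta)+O(1)=N^{1/2}Y+O(1).
\end{aligned}
\end{equation}
At $x=x^*$, the two binomial laws in~\eqref{dens} have variances $\sim Nv_1^2$ and $\sim Nv_2^2$, and the square bracket is $\sim N(f_0+g_0)$. So \eqref{dml}, \eqref{dev} and~\eqref{gamma} yield
\[
\psi(y^*,x^*)=\pi_\alpha(k,x^*)\sim
\frac{\phi(\xi_1)}{N^{1/2}v_1}\cdot\frac{\phi(\xi_2)}{N^{1/2}v_2}\cdot N(f_0+g_0)=\gamma(y^*,x^*).
\]
Since $U<1$, condition~\eqref{accept} holds for all large $N$. Thus
\begin{equation}\label{equal}
(K_\alpha,P_\alpha)=(k,x^*)\quad\text{for all but finitely many }\alpha,
\end{equation}
which proves~\eqref{K}.

\medskip\noindent
\emph{Welfare.} Let $m:=m_1+m_2$, and write the $\Phi(\xi_3)$-quantile of $T_{k,x^*}$ as $km(x^*)+k^{1/2}s(x^*)z$. The law of $T_{k,x^*}$ is continuous, its summands are uniformly bounded, and $s(x^*)$ is bounded away from zero. Hence~\eqref{be} gives $\Phi(z)=\Phi(\xi_3)+O(N^{-1/2})$. As $\xi_3$ is fixed and $\phi(\xi_3)>0$, it follows that $z=\xi_3+O(N^{-1/2})$. Moreover, $k^{1/2}s(x^*)=(Nt)^{1/2}s(p)+O(1)$. By~\eqref{equal} and Lemma~\ref{lem},
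\begin{equation}\label{Wexp}
W_\alpha=km(x^*)+(Nt)^{1/2}s(p)\,\xi_3+O(1).
\end{equation}
To expand the first term, consider the usual sum of consumer and producer surplus,
\[
h(x):=(1-F(x))m_1(x)+\lambda G(x)m_2(x)=\mathbf E(V_1-x)^++\lambda\,\mathbf E(x-C_1)^+ .
\]
Its derivative $\lambda G-(1-F)$ is Lipschitz and vanishes at $p$, so $Nh(x^*)=Nh(p)+O(1)$. Using~\eqref{dev} again, we obtain
\begin{align*}
km(x^*)&=Nh(x^*)+\bigl[k-N(1-F(x^*))\bigr]m_1(x^*)+\bigl[k-MG(x^*)\bigr]m_2(x^*)\\
&=Nh(p)+N^{1/2}\bigl(m_1(p)X+m_2(p)Y\bigr)+O(1).
\end{align*}
With~\eqref{Z2} and~\eqref{Wexp}, this gives $W_\alpha=Nh(p)+N^{1/2}Z^{(2)}_\alpha+O(1)$. That is~\eqref{W}, because
\[
h(p)=\int_0^t\bigl(F^{(-1)}(1-u)-p\bigr)\,du+\int_0^t\bigl(p-G^{(-1)}(u/\lambda)\bigr)\,du=\int_0^tE_\alpha(u)\,du .
\]

\medskip\noindent
\emph{The covariance matrix.} The vector $(Z^{(1)}_\alpha,Z^{(2)}_\alpha)$ is linear in $(\xi_1,\xi_2,\xi_3)$, so it is centred normal. We have $F^{(-1)}(1-t)=G^{(-1)}(t/\lambda)=p$, $\int_p^b(1-F)=tm_1(p)$ and $\int_c^pG=tm_2(p)/\lambda$. The definitions and~\eqref{Z1} therefore give
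\[
-E_\alpha'(t)=\frac1{f_0}+\frac1{g_0},\qquad
S_\alpha(t)=\frac{v_1^2m_1(p)}{f_0}+\frac{v_2^2m_2(p)}{g_0},\qquad
Z^{(1)}_\alpha=\frac{X/f_0+Y/g_0}{-E_\alpha'(t)} .
\]
From these and~\eqref{Z2} one reads off $\Var Z^{(1)}_\alpha=\sigma_\alpha^2$ and $\Cov(Z^{(1)}_\alpha,Z^{(2)}_\alpha)=\varkappa_\alpha$. Next,
\begin{align*}
\Var Z^{(2)}_\alpha
&=\bigl[v_1^2m_1(p)^2+t\Var A_p\bigr]+\bigl[v_2^2m_2(p)^2+t\Var B_p\bigr]\\
&=\Var\,(V_1-p)^++\lambda\Var\,(p-C_1)^+\\
&=2\int_p^bF(y)\int_y^b(1-F(x))\,dx\,dy+2\lambda\int_c^p(1-G(y))\int_c^yG(x)\,dx\,dy .
\end{align*}
The second equality follows by conditioning on whether $V_1>p$ and whether $C_1\le p$. For the third, write $(V_1-p)^+=\int_p^b\mathbf 1\{V_1>y\}\,dy$ and $(p-C_1)^+=\int_c^p\mathbf 1\{C_1\le y\}\,dy$, and integrate the covariances of the indicators. The substitutions $y=F^{(-1)}(1-u)$ in the first term and $y=G^{(-1)}(u/\lambda)$ in the second turn the last line into $2\int_0^tS_\alpha(u)\,du=\varsigma_\alpha^2$. This establishes~\eqref{cov} and completes the proof.
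\end{proof}

\end{document}
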